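# The Gap Between the Clarke and Michel–Penot Subdifferentials for the Difference of Two Convex Functions

Claude

*Autonomous unpublished manuscript*

Let $f$ be a difference of two convex functions on $\mathbb R^n$, $n\ge 2$. We prove that, at every point, the exposed points of its Clarke subdifferential lying outside its Michel–Penot subdifferential form a set of $\sigma$-finite $(n-2)$-dimensional measure. In particular, the two subdifferentials coincide whenever the first is a strictly convex body. For $n=2$ we find all Clarke subdifferentials compatible with a given directional derivative. We also show that the points where the subdifferentials differ form a set of topological dimension at most $n-2$, and we characterize the discontinuity sets of the gradients of everywhere differentiable differences of convex functions.

*Keywords:* Difference of convex functions, Clarke subdifferential, Michel–Penot subdifferential, extreme point, Hausdorff measure

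*2020 Mathematics Subject Classification:* Primary 49J52, 26B25; Secondary 52A20

## 1. Introduction

A function $f:\mathbb R^n\to\mathbb R$ is called *DC* if $f=f_1-f_2$ with $f_1,f_2$ convex. Its Michel–Penot subdifferential $\partial_{MP}f(x)$ is determined by the directional derivative at $x$. The larger Clarke subdifferential $\partial_Cf(x)$ is not, and is harder to calculate. E. S. Polovinkin [11] gave conditions on $f$, notably semiregularity, under which the two sets coincide. Using an example of G. M. Ivanov, he also showed that they can differ. In this paper we ask by how much they can differ, and at how many points.

We call an extreme point of $\partial_Cf(x)$ an *excess subgradient* if some supporting hyperplane through it misses $\partial_{MP}f(x)$. Together with $\partial_{MP}f(x)$, these points generate $\partial_Cf(x)$. For DC functions on $\mathbb R^n$, $n\ge2$, we obtain three results.

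First, the excess subgradients at any point form a set of $\sigma$-finite $(n-2)$-dimensional measure (Theorem 4.2). The exponent is sharp, and is one less than the dimension of a convex surface. Hence the shape of $\partial_Cf(x)$ alone can force coincidence, for instance when it is a strictly convex body.

Secondly, for $n=2$ a summability condition on the extreme points describes all Clarke subdifferentials compatible with a given directional derivative (Theorem 5.1). For example, at a point of differentiability with zero gradient, the possible sets are exactly the compact convex sets containing $0$ whose extreme points have summable norms.

Thirdly, the points where the subdifferentials differ can be covered by countably many compact nowhere dense subsets of DC hypersurfaces. Every such union occurs for an everywhere differentiable DC function. Theorem 6.2 proves this together with its analogue in each codimension, which relates the size of the set of excess subgradients to the size of the set of points where it occurs.

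Note that the first result has no counterpart for Lipschitz functions. A. Daniilidis, R. Deville and S. Tapia-García [2] constructed an everywhere differentiable locally Lipschitz function for which every convex body is a value of the Clarke subdifferential. For DC functions, inner and outer estimates of $\partial_Cf(x)$ in terms of $\partial f_1(x)$ and $\partial f_2(x)$ belong to quasidifferential calculus [3, 12]; we use them in Lemma 4.1. A theorem of L. Zajíček [14], completed by D. Pavlica [8], implies that the subdifferentials coincide outside countably many DC hypersurfaces. Pavlica [9] also constructed an everywhere differentiable DC function that is not strictly differentiable at the origin.

Note also that our covering argument follows the method used by G. Ewald, D. G. Larman and C. A. Rogers [4] for the directions of segments on a convex surface. At a point of differentiability, Theorem 4.2 reduces to a variant of their theorem. Their work was connected with DC functions by Pavlica and Zajíček [10], and by J. H. G. Fu, D. Pokorný and J. Rataj [5], who bounded the $n$-dimensional Minkowski content of the graph of $\partial_Cf$. That bound puts no restriction on the shape of a single set $\partial_Cf(x)$.

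## 2. Epiderivatives and excess subgradients

Throughout, $n\ge2$. We write $B$ for the closed unit ball and $\mathcal H^m$ for Hausdorff measure. Compact convex sets are assumed nonempty. For such a set $A$ we denote by $\operatorname{ext}A$ the set of its extreme points, and put
$$s(u,A)\doteq\max_{a\in A}\langle a,u\rangle,\qquad A(u)\doteq\{a\in A\mid\langle a,u\rangle=s(u,A)\}.$$
Sums and differences of sets are taken elementwise. For standard facts about convex sets see [13].

The *Clarke epiderivative* of a DC function $f$ is
$$D_Cf(x)(u)\doteq\limsup_{y\to x,\ \lambda\downarrow0}\lambda^{-1}\big(f(y+\lambda u)-f(y)\big).$$
By [11, Lemma 4.1], its *Michel–Penot epiderivative* is given by
$$D_{MP}f(x)(u)=\sup_{w}\big(f'(x,u+w)-f'(x,w)\big).\tag{1}$$
The same formula gives the $AL$-epiderivative of [11], so our results apply to it too. The two epiderivatives are the support functions of compact convex sets $\partial_Cf(x)\supset\partial_{MP}f(x)$.

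Replacing $w$ by $tw$ in (1) and letting $t\to\infty$, we see that $\partial_{MP}f(x)$ contains every gradient of the function $f'(x,\cdot)$. If $f$ is differentiable at $x$, then $\partial_{MP}f(x)=\{\nabla f(x)\}$.

By [1, Theorem 2.5.1], for any Lebesgue null set $N$ outside which $f$ is differentiable,
$$\partial_Cf(x)=\operatorname{co}\{\lim\nabla f(y_i)\mid y_i\to x,\ y_i\notin N\}.\tag{2}$$
In particular, every extreme point of $\partial_Cf(x)$ is one of these limits, and $\partial_Cf(x)\subset\partial f_1(x)-\partial f_2(x)$.

**Definition 2.1.** Let $D\subset C$ be compact convex sets and let $\delta>0$. We denote by $Z_\delta(C,D)$ the set of $p\in\operatorname{ext}C$ for which there is a unit vector $v$ with
$$\langle p,v\rangle=s(v,C)\ge s(v,D)+\delta .$$
Put $Z(C,D)\doteq\bigcup_{\delta>0}Z_\delta(C,D)$. The elements of $Zf(x)\doteq Z(\partial_Cf(x),\partial_{MP}f(x))$ are the *excess subgradients* of $f$ at $x$.

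If $s(v,C)>s(v,D)$, then every extreme point of $C(v)$ lies in $Z(C,D)$. Hence $C=\overline{\operatorname{co}}\,(D\cup Z(C,D))$, and $Z(C,D)$ is empty exactly when $C=D$. Also, $Z(C,D)$ contains every exposed point of $C$ outside $D$.

**Definition 2.2.** For an integer $m\ge0$, a set is *$m$-small* if it is a countable union of sets of finite $\mathcal H^m$ measure. A set is *$(-1)$-small* if it is empty.

**Definition 2.3.** Let $1\le k\le n-1$. A *DC surface of dimension $n-k$* is the graph of a map $\gamma:W^\perp\to W$ with DC components, where $W\subset\mathbb R^n$ is a $k$-dimensional subspace. For $k=1$ it is called a *DC hypersurface*.

**Proposition 2.4 ([6]).** *A function on a Euclidean space that is locally DC, for example a $C^2$ function, is DC. A composition of maps between Euclidean spaces with DC components has DC components.*

**Proposition 2.5 ([14]).** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $1\le k\le n-1$. Then $\{x\mid\dim\partial g(x)\ge k\}$ can be covered by countably many DC surfaces of dimension $n-k$.*

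## 3. Differences of faces of two convex sets

Let $A_1,A_2\subset\mathbb R^k$, $k\ge1$, be compact convex sets. For a unit vector $u$ put
$$R(u)\doteq A_1(u)-A_2(u).$$
The first lemma is a variant of the cap covering arguments of [4, 5]. We prove it in the form we need.

**Lemma 3.1.** *There is a constant $c$ with the following property. For every $\varepsilon\in(0,1]$ there are finitely many points $r_i$ and compact convex sets $M_i\supset\varepsilon B$ such that $\sum_i\operatorname{vol}M_i\le c\varepsilon$ and each $R(u)$ is contained in one of the sets $r_i+M_i$.*

**Proof.** Put $K\doteq A_1+A_2$ and $L\doteq K+\varepsilon B$. Let $\operatorname{bd}K$ be the boundary of $K$ in $\mathbb R^k$. For $z\in\operatorname{bd}K$ consider the symmetric convex set (the Macbeath region)
$$M(z)\doteq(L-z)\cap(z-L)\supset\varepsilon B .$$
If $u$ is an outer unit normal to $K$ at $z$, then $|\langle y,u\rangle|\le\varepsilon$ for $y\in M(z)$. So every point of $z+M(z)$ is within $\varepsilon$ both of $K$ and of a supporting hyperplane of $K$, and hence within $\varepsilon$ of $\operatorname{bd}K$. The $\varepsilon$-neighborhood of $\operatorname{bd}K$ has volume at most $c_0\varepsilon$, because $\operatorname{bd}K$ is the image of a sphere under the 1-Lipschitz nearest point map.

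Choose a maximal family of points $z_i\in\operatorname{bd}K$ for which the sets $z_i+\frac12M(z_i)$ are pairwise disjoint. This family is finite, and $\sum_i\operatorname{vol}M(z_i)\le2^kc_0\varepsilon$. Fix decompositions $z_i=b_{i1}+b_{i2}$ with $b_{ij}\in A_j$.

Given a unit vector $u$, let $z$ be the centroid of $K(u)=A_1(u)+A_2(u)$ in its affine hull. Minkowski's theorem on the centroid gives $z-K(u)\subset k(K(u)-z)$, so $K(u)-z\subset kM(z)$. By maximality, $z+y/2=z_i+y'/2$ for some $i$, some $y\in M(z)$ and some $y'\in M(z_i)$. For every $w\in M(z)$,
$$z_i\pm\tfrac13w=\tfrac13\big((z_i-y')+(z+y)+(z\pm w)\big)\in L .$$
Thus $M(z)\subset3M(z_i)$ and $z-z_i\in2M(z_i)$. It follows that
$$K(u)-z_i\subset(3k+2)M(z_i).\tag{3}$$

Now let $a_j\in A_j(u)$ and $\alpha_j\doteq a_j-b_{ij}$ for $j=1,2$. Both vectors $\alpha_j$ lie in $K-z_i\subset L-z_i$. By (3),
$$-\alpha_1=\alpha_2-(\alpha_1+\alpha_2)\in(3k+3)(L-z_i).$$
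Hence $\alpha_1\in(3k+3)M(z_i)$, and the same holds for $\alpha_2$. The lemma follows with $r_i\doteq b_{i1}-b_{i2}$ and $M_i\doteq(6k+6)M(z_i)$. □

**Lemma 3.2.** *Let $D\subset C$ be compact convex subsets of $\mathbb R^k$. Suppose that every extreme point of $C$ lies in some $R(u)$, and that every $R(u)$ meets $D$. Then $Z(C,D)$ is $(k-2)$-small. If $k\ge2$, then for each $\delta>0$ the set $Z_\delta(C,D)$ can be covered by $O(\eta^{2-k})$ balls of radius $\eta$ as $\eta\downarrow0$.*

**Proof.** If $k=1$, each $R(u)$ is a single point of $D$, so $C=D$.

Let $k\ge2$. It suffices to prove the last assertion. We may assume that $Z_\delta\doteq Z_\delta(C,D)$ is nonempty, so that $\rho\doteq\operatorname{diam}C\ge\delta$. Let $V$ be the set of unit vectors $v$ with $s(v,C)\ge s(v,D)+\delta$. For $d\in D$ the function
$$\mu_d(y)\doteq\max_{v\in V}\frac{\langle y,v\rangle}{s(v,C)-\langle d,v\rangle}$$
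is positively homogeneous and $\delta^{-1}$-Lipschitz, and $\mu_d(p-d)=1$ for all $p\in Z_\delta$.

Take $p,p'\in Z_\delta$ and $t,t'\in[\frac12,1]$, and put $\Delta\doteq\|t(p-d)-t'(p'-d)\|$. Applying $\mu_d$, and then the triangle inequality, we obtain
$$|t-t'|\le\frac\Delta\delta,\qquad\|p-p'\|\le2\big(\Delta+\rho|t-t'|\big)\le\frac{4\rho\Delta}\delta.\tag{4}$$

Let $0<\eta\le1$, and let $P\subset Z_\delta$ be a set whose points are at mutual distances at least $\eta$. Let $T\subset[\frac12,1]$ be an arithmetic progression with step $\eta/(4\rho)$ and at least $2\rho/\eta$ terms. Apply Lemma 3.1 with $\varepsilon\doteq\eta\delta/(8\rho)$.

Assign to each $p\in P$ an index $i$ such that $p\in R(u)\subset r_i+M_i$ for some $u$. This splits $P$ into sets $P_i$. If $P_i$ is nonempty, then $r_i+M_i$ contains some $R(u)$, and hence a point $d_i\in D$. By convexity it contains all the points
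$$d_i+t(p-d_i),\qquad (p,t)\in P_i\times T.$$
By (4), distinct pairs $(p,t)$ give points at distance at least $2\varepsilon$. The open balls of radius $\varepsilon$ about these points are disjoint and lie in $r_i+2M_i$. Therefore
$$\operatorname{card}P_i\cdot\frac{2\rho}\eta\cdot\varepsilon^k\operatorname{vol}B\le2^k\operatorname{vol}M_i .$$
Summing over $i$ gives $\operatorname{card}P=O(\eta\varepsilon^{1-k})=O(\eta^{2-k})$. For a maximal $P$, the balls of radius $\eta$ about its points cover $Z_\delta$. □

## 4. The shape of the Clarke subdifferential

In this section $f=f_1-f_2$ is a DC function on $\mathbb R^n$, and the sets $R(u)$ are formed from $A_j\doteq\partial f_j(x)$. The next lemma is essentially known (see [3, 12]).

**Lemma 4.1.** *Every extreme point of $\partial_Cf(x)$ lies in some $R(u)$, and every $R(u)$ meets $\partial_{MP}f(x)$.*

**Proof.** By (2), an extreme point has the form $a_1-a_2$, where $a_j=\lim\nabla f_j(y_i)\in A_j$, $y_i\to x$ and $y_i\ne x$. We may assume that $u_i\doteq(y_i-x)/\|y_i-x\|\to u$. Convexity gives $\langle\nabla f_j(y_i),u_i\rangle\ge f_j'(x,u_i)=s(u_i,A_j)$. In the limit, $a_j\in A_j(u)$.

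Given $u$, choose points $w_i\to u$ at which both support functions $s(\cdot,A_j)$ are differentiable. The differences of their gradients at $w_i$ are gradients of $f'(x,\cdot)$, so they lie in $\partial_{MP}f(x)$. Every limit point of these differences lies in $R(u)$. □

**Theorem 4.2.** *For every DC function $f$ on $\mathbb R^n$ and every $x$, the set $Zf(x)$ has $\sigma$-finite $\mathcal H^{n-2}$ measure. In particular, so does the set of exposed points of $\partial_Cf(x)$ outside $\partial_{MP}f(x)$. Moreover, for each $\delta>0$ the set $Z_\delta(\partial_Cf(x),\partial_{MP}f(x))$ can be covered by $O(\eta^{2-n})$ balls of radius $\eta$ as $\eta\downarrow0$.*

**Proof.** By Lemma 4.1, Lemma 3.2 applies with $k=n$. □

This gives a criterion for coincidence that involves only the shape of the Clarke subdifferential.

**Corollary 4.3.** *Let $f$ be a DC function on $\mathbb R^n$, $n\ge2$, and let $C\doteq\partial_Cf(x)$. Then $\partial_{MP}f(x)=C$ in each of the following cases:*

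*(i) $C$ has nonempty interior and its boundary contains no segment;*

*(ii) $C=C_0+rB$ for a compact convex set $C_0$ and some $r>0$.*

**Proof.** Put $D\doteq\partial_{MP}f(x)$. By Theorem 4.2, $\mathcal H^{n-1}(Zf(x))=0$.

In case (i), the set $\operatorname{bd}C\setminus D$ is relatively open in $\operatorname{bd}C$ and consists of exposed points. It is $\mathcal H^{n-1}$-null, and hence empty.

In case (ii), let $V$ be the relatively open set of unit vectors $v$ with $s(v,C)>s(v,D)$. For $v\in V$ choose an extreme point $p(v)$ of $C(v)=C_0(v)+rv$. Then $p(v)\in Zf(x)$ and
$$\langle p(v)-p(v'),v-v'\rangle\ge r\|v-v'\|^2.$$
So $V$ is a Lipschitz image of a subset of $Zf(x)$. It is $\mathcal H^{n-1}$-null, and hence empty. □

## 5. Functions of two variables

The directional derivatives of DC functions on $\mathbb R^2$ are the functions
$$h=s(\cdot,A_1)-s(\cdot,A_2)$$
with $A_1,A_2\subset\mathbb R^2$ compact and convex. Put $D_h\doteq\partial_{MP}h(0)$. By (1), $\partial_{MP}f(0)=D_h$ whenever $f'(0,\cdot)=h$.

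For a unit vector $u$, let $u^\perp$ be its rotation by $\pi/2$, and put
$$d_h(u)\doteq h(u)\,u+h'(u,u^\perp)\,u^\perp .$$
Then $d_h(u)=a_1-a_2$, where $a_j$ maximizes $\langle\cdot,u^\perp\rangle$ on the segment $A_j(u)$.

Let $y=zu+wu^\perp$ with $z,w>0$, and let $b\in A_j(y)$. Then $w\langle b-a_j,u^\perp\rangle\ge z\langle a_j-b,u\rangle\ge0$. As $w/z\to0$, every limit point of such points $b$ lies in $A_j(u)$, and so equals $a_j$. Hence, along points where both support functions are differentiable,
$$\nabla h(zu+wu^\perp)\to d_h(u)\qquad(z,w>0,\ w/z\to0).\tag{5}$$
In particular, $d_h(u)\in R(u)\cap D_h$.

For $p\notin D_h$ define
$$\tau_h(p)\doteq\inf\{\|p-d_h(u)\|\mid\|u\|=1,\ \langle p,u\rangle=h(u)\}.$$
Clearly $\tau_h(p)\ge\operatorname{dist}(p,D_h)>0$. This number is also finite. Indeed, by separation and (1) there is $v$ with $\langle p,v\rangle>\max\{h(v),-h(-v)\}$, so $h-\langle p,\cdot\rangle$ changes sign on the unit circle.

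**Theorem 5.1.** *Let $h$ be as above and let $C\subset\mathbb R^2$ be compact and convex. There is a DC function $f$ on $\mathbb R^2$ with $f'(0,\cdot)=h$ and $\partial_Cf(0)=C$ if and only if*
$$C\supset D_h\qquad\text{and}\qquad\sum_{p\in\operatorname{ext}C\setminus D_h}\tau_h(p)<\infty .\tag{6}$$
*In that case $f$ can be chosen so that $f-h$ is differentiable everywhere and is $C^1$ outside the origin.*

**Proof.** Suppose that $f=f_1-f_2$ exists, and take $A_j=\partial f_j(0)$. The set $R(u)$ is a segment, possibly degenerate, on the line $\{p\mid\langle p,u\rangle=h(u)\}$. Its length $\ell(u)$ equals that of the face $(A_1+A_2)(u)$. It contains $d_h(u)$ and at most two extreme points of $C$. By Lemma 4.1, the sum in (6) is at most $2\sum_u\ell(u)$, which is at most twice the perimeter of $A_1+A_2$.

Conversely, assume (6). The set $\operatorname{ext}C\setminus D_h$ is at most countable; enumerate it as $\{p_j\}$. Choose unit vectors $u_j$ and numbers $t_j$ with
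$$p_j=d_h(u_j)+t_ju_j^\perp,\qquad\sum_j|t_j|<\infty .$$
Choose smooth functions $\beta_j$ with pairwise disjoint compact supports in $(1,2)$, each increasing from $0$ to $1$ and then decreasing to $0$. In the coordinates $x=zu_j+wu_j^\perp$, with $z_+\doteq\max\{z,0\}$, define
$$\varphi_j(x)\doteq\int_1^2\max\{w,\lambda z_+^2\}\,\beta_j'(\lambda)\,d\lambda .$$
The maximum is convex in $x$, and the positive and negative parts of $\beta_j'$ each have integral $1$. So $\varphi_j$ is a difference of two convex functions, each bounded in modulus by $\|x\|+2\|x\|^2$. Consequently
$$f\doteq h+\sum_jt_j\varphi_j$$
is DC.

We have $\varphi_j=0$ for $z\le0$. For $z>0$, integration by parts gives $\varphi_j=-z^2\int_{w/z^2}^\infty\beta_j(\lambda)\,d\lambda$, whence
$$|\varphi_j|\le z^2,\qquad\frac{\partial\varphi_j}{\partial w}=\beta_j\Big(\frac w{z^2}\Big),\qquad\Big|\frac{\partial\varphi_j}{\partial z}\Big|\le6z.\tag{7}$$
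It follows that $f-h$ is $C^1$ outside the origin and is $O(\|x\|^2)$. In particular, $f'(0,\cdot)=h$.

Consider a partial sum $F_J\doteq h+\sum_{j\le J}t_j\varphi_j$, and the cusps
$$G_j\doteq\{zu_j+wu_j^\perp\mid z>0,\ w/z^2\in\operatorname{supp}\beta_j\},\qquad j\le J.$$
These are pairwise disjoint near $0$. For equal vectors $u_j$ this follows from the choice of the supports. For distinct ones it holds because $G_j$ is tangent to the ray $\mathbb R_+u_j$.

We apply (2) to $F_J$, discarding the points where one of the two support functions is not differentiable. By (5) and (7), the limits of $\nabla F_J$ at $0$ along $G_j$ lie in the segment $[d_h(u_j),p_j]$ and include $p_j$. The limits taken outside all the cusps lie in $D_h$. Since also $D_h=\partial_{MP}F_J(0)\subset\partial_CF_J(0)$, we obtain
$$\partial_CF_J(0)=\operatorname{co}\big(D_h\cup\{p_1,\dots,p_J\}\big).$$
By (7), the Lipschitz constant of $f-F_J$ on $B$ is at most $7\sum_{j>J}|t_j|$. This number bounds the Hausdorff distance between $\partial_Cf(0)$ and $\partial_CF_J(0)$. Hence $\partial_Cf(0)=\overline{\operatorname{co}}\,(D_h\cup\operatorname{ext}C)=C$. □

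**Corollary 5.2.** *Let $C\subset\mathbb R^2$ be compact and convex, and let $f$ range over the DC functions on $\mathbb R^2$.*

*(i) There is $f$, differentiable at $0$, with $\nabla f(0)=q$ and $\partial_Cf(0)=C$ if and only if $q\in C$ and $\sum_{p\in\operatorname{ext}C}\|p-q\|<\infty$.*

*(ii) Let $D$ be a compact convex subset of the interior of $C$. There is $f$ with $\partial_{MP}f(0)=D$ and $\partial_Cf(0)=C$ if and only if $C$ is a polygon.*

*(iii) Suppose that $C$ is not a single point. There is $f$ with $\partial_{MP}f(0)\ne\partial_Cf(0)=C$ if and only if $\operatorname{ext}C$ has an isolated point.*

**Proof.** (i) For $h=\langle q,\cdot\rangle$ we have $D_h=\{q\}$ and $\tau_h(p)=\|p-q\|$.

(ii) If $D_h=D$, the terms in (6) are bounded below by a positive number, so there are finitely many. For the converse take $h=s(\cdot,D)$.

(iii) In the plane $\operatorname{ext}C$ is compact. If it has no isolated point, each of its nonempty relatively open subsets is uncountable, and (6) forces $\operatorname{ext}C\subset D_h$. If $p$ is an isolated point, take $h=s(\cdot,D)$ with $D\doteq\operatorname{co}(\operatorname{ext}C\setminus\{p\})$. □

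## 6. The set of points where the subdifferentials differ

For a DC function $f$ on $\mathbb R^n$ and $1\le k\le n$ define
$$E_k(f)\doteq\{x\in\mathbb R^n\mid Zf(x)\text{ is not }(k-2)\text{-small}\}.$$
Thus $E_1(f)$ is the set where $\partial_Cf\ne\partial_{MP}f$, and $E_2(f)$ is the set where there are uncountably many excess subgradients. These sets decrease with $k$, and $E_n(f)=\varnothing$ by Theorem 4.2. We now determine how large the others can be.

**Lemma 6.1.** *Let $W\subset\mathbb R^n$ be a subspace of dimension $k$, $1\le k\le n-1$, and let $S$ be the graph of a locally Lipschitz map $\gamma:W^\perp\to W$. Then $E_k(f)\cap S$ is of the first category in $S$.*

**Proof.** The functions $y\mapsto f_j'(y,v)$, where $j=1,2$ and $v\in\mathbb Q^n$, are upper semicontinuous. Hence their restrictions to $S$ are all continuous at every point of $S$ outside a set of the first category in $S$. Fix such a point $x$. The functions $f_j'(y,\cdot)$ are Lipschitz uniformly for $y$ near $x$, so
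$$f_j'(x_i,v_i)\to f_j'(x,v)\quad\text{whenever }x_i\in S,\ x_i\to x,\ v_i\to v.\tag{8}$$
We show that $x\notin E_k(f)$.

Put $A_j\doteq\partial f_j(x)$, $C\doteq\partial_Cf(x)$ and $D\doteq\partial_{MP}f(x)$. Let $V$ be the linear span of $(A_1-A_1)+(A_2-A_2)$. The set $C\subset A_1-A_2$ lies in a translate of $V$.

The orthogonal projection $\pi$ onto $W$ is injective on $V$. To see this, let $q\in V\cap W^\perp$ and write $x=z+\gamma(z)$. Choose $t_i\downarrow0$ so that the points $x_i\doteq z+t_iq+\gamma(z+t_iq)$ satisfy $v_i\doteq(x_i-x)/t_i\to v$ for some $v\in q+W$. By convexity,
$$f_j'(x,v_i)+f_j'(x_i,-v_i)\le0.$$
By (8), $s(v,A_j)+s(-v,A_j)\le0$ for $j=1,2$. This means that $v\perp V$. Hence $\|q\|^2=\langle v,q\rangle=0$.

Next let $p\in\operatorname{ext}C$. Since $S$ is a null set, (2) gives $p=a_1-a_2$, where $a_j=\lim\nabla f_j(y_i)\in A_j$, $y_i\to x$ and $y_i\notin S$. Write $y_i=x_i+\lambda_iu_i$ with $x_i\in S$, $\lambda_i>0$ and unit vectors $u_i\in W$. Then $x_i\to x$, and we may assume that $u_i\to u\in W$. By convexity and (8),
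$$\langle a_j,u\rangle=\lim\langle\nabla f_j(y_i),u_i\rangle\ge\lim f_j'(x_i,u_i)=s(u,A_j).$$
So $p\in R(u)$ for a unit vector $u$ that belongs to $W$.

For $u\in W$ we have $\pi(A_j(u))=(\pi A_j)(u)$. Together with the second assertion of Lemma 4.1, this shows that $\pi A_1,\pi A_2,\pi C,\pi D$ satisfy the hypotheses of Lemma 3.2 in the $k$-dimensional space $W$. Thus $Z(\pi C,\pi D)$ is $(k-2)$-small.

Finally, an extreme point $p$ belongs to $Z(C,D)$ exactly when some affine function on the affine hull of $C$ attains its maximum over $C$ at $p$ and at no point of $D$. Since $\pi$ is injective on this affine hull, it maps $Z(C,D)$ onto $Z(\pi C,\pi D)$ in a bi-Lipschitz way. Hence $Zf(x)$ is $(k-2)$-small. □

**Theorem 6.2.** *Let $1\le k\le n-1$.*

*(a) For every DC function $f$ on $\mathbb R^n$, the set $E_k(f)$ can be covered by countably many compact sets, each of which is a nowhere dense subset of a DC surface of dimension $n-k$.*

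*(b) Let $E$ be a union of countably many such compact sets. Then there is an everywhere differentiable DC function $f$ on $\mathbb R^n$ such that $\nabla f$ is continuous at every point outside $E$, and $\mathcal H^{k-1}(Zf(x))>0$ for every $x\in E$. In particular, $E_1(f)=E_k(f)=E$.*

**Proof.** (a) Suppose that $\dim\partial(f_1+f_2)(x)\le k-1$. Then $\partial_Cf(x)\subset\partial f_1(x)-\partial f_2(x)$ has dimension at most $k-1$. If $\partial_Cf(x)$ is a point, $Zf(x)$ is empty. Otherwise $Zf(x)$ lies in its relative boundary, which has finite $\mathcal H^{k-2}$ measure. In both cases $x\notin E_k(f)$.

By Proposition 2.5, $E_k(f)$ is therefore covered by countably many DC surfaces of dimension $n-k$. Apply Lemma 6.1 to each of them, and split the resulting closed nowhere dense sets into countably many compact ones.

(b) We may assume that $E=\bigcup_{j\ge1}K_j$, where $K_j$ is nonempty, compact and nowhere dense in the graph $S_j$ of a map $\gamma_j:W_j^\perp\to W_j$ with DC components. When $j$ is fixed, we write $x=(z,w)\in W_j^\perp\times W_j$. Let $K_j'$ be the projection of $K_j$ onto $W_j^\perp$.

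*Step 1. We may assume that $\gamma_j$ is $C^\infty$ outside $K_j'$.* Take a smooth function $\omega\ge0$ with zero set $K_j'$, and a smooth compactly supported probability density $\kappa$. For a convex function $q$ on $W_j^\perp$ put
$$\tilde q(z)\doteq\int q(z+\omega(z)y)\,\kappa(y)\,dy .$$
Then $\tilde q=q$ on $K_j'$, and $\tilde q$ is $C^\infty$ elsewhere. On a bounded set, $q$ is a supremum of affine functions with bounded slopes. So on each ball the functions $z\mapsto q(z+\omega(z)y)+c\|z\|^2$, $y\in\operatorname{supp}\kappa$, are convex for a common constant $c$. By Proposition 2.4, $\tilde q$ is DC. We apply this operation to the convex functions representing the components of $\gamma_j$. The new graph, still denoted by $S_j$, contains $K_j$ as a nowhere dense subset.

Moreover, $K_i\cap S_j$ is nowhere dense in $S_j$ for all $i$ and $j$. Otherwise a nonempty open subset of $W_j^\perp$ would be mapped continuously and injectively into the nowhere dense set $K_i'$, contrary to invariance of domain.

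*Step 2. Construction of a function $g_j$ for each $K_j$.* Choose indices $j(m)\le m$ and points $x_m\in K_{j(m)}$ so that, for each $j$, every point of $K_j$ is a cluster point of the subsequence $(x_m)_{j(m)=j}$. Choose inductively closed balls $U_m\subset x_m+m^{-1}B$, centered on $S_{j(m)}$, such that
$$U_m\cap(K_1\cup\dots\cup K_m)=\varnothing,\qquad U_m\cap U_l=\varnothing\quad\text{for }j(m)\le l<m.\tag{9}$$
This is possible by the last observation of Step 1, since the balls $U_l$ with $j(m)\le l<m$ do not contain $x_m$.

Fix a radial function $\psi\in C_c^\infty(\mathbb R^k)$ with $\max\|\nabla\psi\|=1$. Its gradient takes every value in the closed unit ball. We regard $\psi$ as a function on each $W_j$.

Given $m$, put $j=j(m)$. Choose a closed ball $Q_m\subset W_j^\perp$ over which $S_j$ lies in the interior of $U_m$. By (9), $Q_m$ misses $K_j'$, and the balls $Q_m$ with the same $j(m)$ are pairwise disjoint. Choose smooth functions $\chi_m,\tilde\chi_m$ with values in $[0,1]$ and supports in $Q_m$, such that $\max\chi_m=1$ and $\tilde\chi_m=1$ on $\operatorname{supp}\chi_m$. Define the smooth function
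$$b_m(z,w)\doteq\sigma_m\chi_m(z)\,\psi\Big(\frac{w-\gamma_j(z)}{\sigma_m}\Big),$$
where $\sigma_m>0$ is so small that
$$\operatorname{supp}b_m\subset U_m,\qquad|b_m|\le\operatorname{dist}(U_m,K_j)^2,\qquad\sigma_m\big(\|\chi_m\|_{C^2}+\|\tilde\chi_m\|_{C^2}\big)\le2^{-m}.$$
The gradient of $b_m$ is bounded by a constant $L_j$ depending only on $j$, and
$$\max_{y\in U_m}\langle\nabla b_m(y),v\rangle=1\quad\text{for every unit vector }v\in W_j.\tag{10}$$

Put $g_j\doteq\sum_{j(m)=j}b_m$. The summands have disjoint supports, and the sum is locally finite outside $K_j$. So $g_j$ is $C^\infty$ outside $K_j$. Since $|g_j|\le\operatorname{dist}(\cdot,K_j)^2$, it is differentiable with zero gradient at each point of $K_j$. Thus $\|\nabla g_j\|\le L_j$ everywhere.

*Step 3. The function $g_j$ is DC.* Take $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(t)=t$ on $[0,1]$. On $W_j\times\mathbb R^2$ define
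$$\Phi(w,\alpha,a)\doteq a\,\zeta(\alpha/a)\,\psi(w/a)\quad\text{for }a>0,\qquad\Phi(w,\alpha,a)\doteq0\quad\text{for }a\le0 .$$
This function is positively homogeneous and $C^\infty$ outside the origin. Its Hessian at $\xi\ne0$ annihilates $\xi$ and has norm at most $c/\|\xi\|$ for some constant $c$. Hence $\Phi+c\|\cdot\|$ is convex, and $\Phi$ is DC. Now
$$g_j(z,w)=\Phi\Big(w-\gamma_j(z),\ \sum_{j(m)=j}\sigma_m\chi_m(z),\ \sum_{j(m)=j}\sigma_m\tilde\chi_m(z)\Big),$$
and both sums are $C^2$ functions. So $g_j$ is DC by Proposition 2.4.

*Step 4. Summation.* Write $g_j=g_{j1}-g_{j2}$ with $g_{j1},g_{j2}$ convex. Choose $\varepsilon_j>0$ decreasing so fast that $\sum\varepsilon_jg_{j1}$ and $\sum\varepsilon_jg_{j2}$ converge locally uniformly, $\sum\varepsilon_jL_j<\infty$, and $\varepsilon_iL_i\le\varepsilon_j$ for $i>j$.

Then $f\doteq\sum\varepsilon_jg_j$ is DC and everywhere differentiable, and the series $\nabla f=\sum\varepsilon_j\nabla g_j$ converges uniformly. In particular, $\nabla f$ is continuous at each point outside $E$. By (2), the Clarke subdifferential at such a point is a singleton.

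Let $x\in E$, let $I\doteq\{i\mid x\in K_i\}$, and let $j\doteq\min I$. We claim that, for every unit vector $v\in W_j$,
$$\limsup_{y\to x}\langle\nabla f(y)-\nabla f(x),v\rangle=\varepsilon_j.\tag{11}$$
By uniform convergence, it suffices to prove (11) for the partial sums $\sum_{i\le J}\varepsilon_ig_i$ with $J\ge j$. The terms with $i\notin I$ are smooth near $x$ and contribute nothing. For $i\in I$ we have $\nabla g_i(x)=0$.

By (9), a small neighborhood of $x$ meets no ball $U_m$ with $m\le J$ and $j(m)\in I$. Again by (9), the balls $U_m$ with $j(m)\le J<m$ are pairwise disjoint. So at each point $y$ of this neighborhood, at most one of the vectors $\varepsilon_i\nabla g_i(y)$ with $i\in I$, $i\le J$, is nonzero.

The scalar product of this vector with $v$ is at most $\varepsilon_iL_i\le\varepsilon_j$ if $i>j$, and at most $\varepsilon_j$ if $i=j$. By (10), the value $\varepsilon_j$ is attained in every ball $U_m$ with $j(m)=j$ that lies in the neighborhood. Such balls accumulate at $x$, which proves (11).

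Let $C\doteq\partial_Cf(x)$. By (2) and (11),
$$s(v,C)=\langle\nabla f(x),v\rangle+\varepsilon_j\|v\|,\qquad v\in W_j.$$
So the orthogonal projection of $C-\nabla f(x)$ onto $W_j$ is the ball of radius $\varepsilon_j$. For a unit vector $v\in W_j$, take an extreme point $p$ of $C(v)$. It belongs to $Zf(x)$, because $\partial_{MP}f(x)=\{\nabla f(x)\}$, and $p-\nabla f(x)$ projects to $\varepsilon_jv$. Thus a $(k-1)$-dimensional sphere is a Lipschitz image of a subset of $Zf(x)$, and $\mathcal H^{k-1}(Zf(x))>0$. □

**Corollary 6.3.** *(i) For a DC function $f$ on $\mathbb R^n$, the set where $\partial_Cf\ne\partial_{MP}f$ has topological dimension at most $n-2$.*

*(ii) A set $E\subset\mathbb R^n$ is the set of discontinuity points of the gradient of some everywhere differentiable DC function if and only if $E$ is an $F_\sigma$ set, has topological dimension at most $n-2$, and can be covered by countably many DC hypersurfaces.*

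**Proof.** We use two facts from [7, Chapters III and IV]. A subset of $\mathbb R^{n-1}$ has dimension at most $n-2$ exactly when its interior is empty. A countable union of compact subsets of $\mathbb R^n$ of dimension at most $n-2$ has dimension at most $n-2$. Assertion (i) follows from these facts and Theorem 6.2(a) with $k=1$.

If $f$ is everywhere differentiable, then by (2) the set $E_1(f)$ is the discontinuity set of $\nabla f$, and hence is $F_\sigma$. This gives the necessity in (ii). Conversely, a set with the three stated properties is a countable union of compact subsets of DC hypersurfaces. Each of them is nowhere dense in its hypersurface by the first fact, so Theorem 6.2(b) applies. □

## 7. Examples

**Example 7.1.** Theorem 6.2(b) with $k=n-1$ and $E=\{0\}$ gives an everywhere differentiable DC function with $\mathcal H^{n-2}(Zf(0))>0$. So the exponent in Theorem 4.2 cannot be lowered.

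Now let $k=1$, and let $E$ be a compact nowhere dense subset of a hyperplane with $\mathcal H^{n-1}(E)>0$. The same theorem shows that topological dimension cannot be replaced by Hausdorff dimension in Corollary 6.3(i).

**Example 7.2.** Let $h$ be the Euclidean norm on $\mathbb R^2$. Then $D_h=B$ and $d_h(u)=u$. So $\tau_h(p)=\sqrt{\|p\|^2-1}$, the length of a tangent from $p$ to the unit circle. For $\alpha>0$ put
$$p_j\doteq\big(2\cos(j^{-\alpha})-1,\ 2\sin(j^{-\alpha})\big),\qquad C_\alpha\doteq\operatorname{co}\big(B\cup\{p_1,p_2,\dots\}\big).$$
The points $p_j$ lie on a circle of radius $2$ enclosing $B$, and converge to $(1,0)\in B$. Hence $C_\alpha$ is compact and its extreme points outside $B$ are exactly the $p_j$. We have $\tau_h(p_j)=2\sqrt2\,\sin(j^{-\alpha}/2)$. By Theorem 5.1, $C_\alpha$ is the Clarke subdifferential at $0$ of a DC function of the form $\|x\|+o(\|x\|)$ if and only if $\alpha>1$.

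**Example 7.3.** Without differentiability, $E_1(f)$ need not be an $F_\sigma$ set. Let $K$ be the Cantor set and let $I_1,I_2,\dots$ be its bounded complementary intervals. Put
$$a(z)\doteq\sum_j2^{-j}\operatorname{dist}(z,\mathbb R\setminus I_j),\qquad f(z,w)\doteq\tfrac12\big(|w+a(z)|-|w-a(z)|\big).$$
The derivative of $a$ has bounded variation, so $a$ and $f$ are DC. Near a point outside $K\times\{0\}$, the function $f$ is either piecewise affine or a DC function of $z$ alone. At such a point the subdifferentials coincide.

Suppose that $z\in K$ is not an endpoint of any $I_j$. Then $\nabla f(z,0)=0$, while $\nabla f=(0,1)$ on the open set $\{(y,w)\mid |w|<a(y)\}$, which accumulates at $(z,0)$. Hence $(z,0)\in E_1(f)$.

If $z$ is an endpoint of $I_j$, the limits of gradients at $(z,0)$ are $(0,0)$, $(0,1)$ and $(\pm2^{-j},0)$. All of them are gradients of $f'((z,0),\cdot)$, so $(z,0)\notin E_1(f)$.

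Thus $E_1(f)$ is $K\times\{0\}$ with a countable dense subset removed. By Baire's theorem it is not $F_\sigma$.

**Remark.** In Ivanov's example [11, Example 6.3], a convex function of two variables fails to be semiregular along whole arcs. By Corollary 6.3(i), coincidence of the subdifferentials of a DC function of two variables can never fail along a whole arc.

Two questions are not settled here. For $n\ge3$, Theorem 4.2 gives the sharp dimension bound but not a full description of the possible Clarke subdifferentials. For functions that are not everywhere differentiable, Theorem 6.2 determines which sets are contained in some $E_k(f)$, but, as Example 7.3 shows, it does not list all the sets $E_k(f)$ themselves.
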